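# Shock Selection by SPIKE: An Area Criterion for Strong-Form Residual Minimization with Nonconvex Fluxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SPIKE method of Su, Zhang and Zhao solves conservation laws by minimizing a Tikhonov-regularized strong-form residual over moving kernels. We determine which shocks it selects, for an arbitrary scalar flux, when the residual is minimized over discrete time steps with many kernels. The regularization acts as a fourth-order viscosity which, in the limit, preserves the maximum principle and the total variation bound. Every limit is a weak solution whose shocks satisfy an *area condition*, weaker than Oleinik's entropy condition. Conversely, every shock that satisfies the area condition strictly occurs in a limit. For fluxes with at most one inflection point, including the Buckley–Leverett flux, the method therefore converges to the Kruzhkov solution, and we prove an algebraic rate. With two inflection points it can converge to a different solution.

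## 1. Introduction

We consider a scalar conservation law on the torus $\mathbb T=\mathbb R/\mathbb Z$,

$$
\partial_tu+\partial_xf(u)=0,\qquad u(\cdot,0)=u_0\in BV(\mathbb T),
\tag{1.1}
$$

where the flux $f$ is smooth but need not be convex.

Solutions develop shocks, and weak solutions are not unique. A shock with left state $u_-$ and right state $u_+$ travels at the Rankine–Hugoniot speed $s=(f(u_+)-f(u_-))/(u_+-u_-)$. For $k$ between the two states, put

$$
w(k)=f(k)-f(u_-)-s(k-u_-),\qquad W(k)=\int_{u_-}^kw(\xi)\,d\xi .
$$

Thus $W$ is the signed area between the graph of $f$ and its chord. The physically relevant weak solution is Kruzhkov's [16]. Its shocks satisfy *Oleinik's condition*: $W(k)$ does not decrease as $k$ runs from $u_-$ to $u_+$.

Monotone schemes converge to this solution for every flux [9]. For other schemes, nonconvex fluxes are a demanding test, and some standard high-resolution methods appear to fail it [17].

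### 1.1 Machine Learning Approaches

Physics-informed methods fit a parametrized function to the equation. Minimizing the strong residual can miss even a stationary entropy shock [13]. Error estimates in the presence of shocks have been obtained by building entropy inequalities into the loss [5, 11].

Dynamic methods instead evolve the parameters in time [4, 12]. They either integrate an ODE for the parameters, or discretize in time first and solve a fitting problem at each step [25]. The error analyses in [14, 25] need a small residual in a Hilbert norm, which is not available at a shock.

SPIKE [1] is a dynamic method on free-knot linear splines, closely related to moving finite elements [22]. It differs from Lucier's convergent moving mesh scheme [20] in that characteristics are not built into the algorithm. Su, Zhang and Zhao analyze a two-kernel solution of Burgers' equation, derive the shock speed formally, and report accurate results for the Buckley–Leverett equation. A revised version of [1] adds amplitude bounds. They leave three questions open: whether SPIKE satisfies an entropy condition, how its regularization relates to viscosity, and how fast it converges.

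### 1.2 Our Contribution

We answer these questions for the time-discrete form of SPIKE in a many-kernel regime. We keep the kernel, the strong residual and the Tikhonov penalty of [1], and add no viscosity, limiter or entropy term. The method turns out to enforce the **area condition**

$$
0\le W(k)\le W(u_+)\qquad\text{for all }k\text{ between }u_-\text{ and }u_+ .
\tag{1.2}
$$

We call the condition *strict* if both inequalities are strict for $k\ne u_\pm$ and $f'(u_-)>s>f'(u_+)$. Oleinik's condition asks that $W$ be monotone. Condition (1.2) only asks that its extreme values be taken at the two ends.

Our results are:

- **Compactness and admissibility.** For every flux, subsequences converge to $BV$ weak solutions whose shocks satisfy (1.2) (Theorem 4.1).
- **Convergence with a rate.** If $f$ has at most one inflection point, the method converges to the Kruzhkov solution at an algebraic rate, through arbitrary wave interactions (Theorems 4.1 and 4.3).
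- **Sharpness.** Every piecewise smooth one-shock solution satisfying the strict area condition is a limit of the method (Theorem 4.4). Convergence to the Kruzhkov solution therefore fails for $f(u)=u^4-u^2$. For another flux it fails with Lipschitz initial data (Theorem 5.1).

The time-discrete formulation matters: the convergence theorem is false for the parameter ODE (Remark 2.3).

Several ingredients have precedents. Wide shallow networks are known to behave like convex problems over measures [7], and in one dimension their natural norm is the total variation of the derivative [21, 24]. First-order total variation has been used as an explicit limiter [18]. For strictly convex fluxes, one entropy inequality implies all the others [10, 23], and [6] proves a related result for a class of concave–convex fluxes. Section 4.2 uses the level-set argument of [10], with a new inequality for nonconvex fluxes. Section 4.3 uses relative entropy up to a shift, as in [19].

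Section 2 defines the scheme, and Section 3 analyzes its regularization. Section 4 proves the selection theorems. Section 5 applies them to particular fluxes, and Section 6 concludes.

## 2. Time-Discrete SPIKE Method

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb T)$. The *curvature* $|v|_*$ of a function $v$ is the total mass of the measure $|v''|$. It is lower semicontinuous on $L^2$, and $\|v'\|_\infty\le|v|_*/2$.

### 2.1 Parametric Representation and Evolution

As in [1], let $\varphi(x)=\frac12\{x\}^2-\frac12\{x\}+\frac1{12}$, where $\{x\}$ is the fractional part. This kernel has zero mean and satisfies $\varphi''=1-\delta_0$ and $\|\varphi\|^2=1/720$. For $\theta=(a_i,x_i)_{i=1}^N$ with $\sum_ia_i=0$, set

$$
u(x;\theta)=\bar u_0+\sum_{i=1}^Na_i\varphi(x-x_i),\qquad \bar u_0=\int_{\mathbb T}u_0 .
$$

This is a linear spline with $-u''=\sum_ia_i\delta_{x_i}$. The knots $x_i$ may coincide or change order.

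Let $\tau$ be the time step, $t_n=n\tau$ and $u^n=u(\cdot;\theta^n)$. Replacing the time derivatives in the SPIKE functional by difference quotients, and multiplying by $\tau^2$, gives

$$
\mathcal J_n(\theta)=\|u(\cdot;\theta)-z^n\|^2+\lambda_a\sum_i|a_i-a_i^n|^2+\lambda_x\sum_i\operatorname{dist}_{\mathbb T}(x_i,x_i^n)^2,
$$

where $z^n=u^n-\tau\partial_xf(u^n)$.

**Definition 2.1.** A sequence $(\theta^n)_{n\ge0}$ is a *SPIKE evolution* if, for every $n$:

- (S1) $\mathcal J_n(\theta^{n+1})\le\mathcal J_n(\theta^n)$.
- (S2) The amplitudes of $\theta^{n+1}$ minimize $\mathcal J_n$ for its knots.
- (S3) Moving a single knot of $\theta^{n+1}$ to any point of $\mathbb T$ lowers $\mathcal J_n$ by at most $\tau^2/N$.

Global minimizers of $\mathcal J_n$ qualify, but they are not needed. One can start from $\theta^n$ and alternate between solving the linear problem (S2) and moving a knot that violates (S3). This stops after at most $N\|\partial_xf(u^n)\|^2$ moves. Our results hold for every SPIKE evolution.

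### 2.2 Scaling and Initialization

Split each kernel into $j$ equal copies and replace $(\lambda_a,\lambda_x)$ by $(j\lambda_a,\lambda_x/j)$. This leaves the functional unchanged, so the effective regularization strengths are $\lambda_a/N$ and $N\lambda_x$. We consider sequences of parameters with

$$
\ell:=\sqrt{\lambda_a/N}\to0,\qquad \tau=o(\ell^2),\qquad N\ge(\tau\ell)^{-2},\qquad 0\le N\lambda_x\le\tau^2 .
\tag{2.1}
$$

The third condition says that $\lambda_a^{-1}\le\tau^2$. The length $\ell$ will be the width scale of a numerical shock.

Fix $m_-<m_+$ and $V>0$ such that $u_0$ belongs to

$$
B=\{v:\ m_-\le v\le m_+,\ \operatorname{TV}(v)\le V\}.
$$

This set is convex and compact in $L^2$. We assume that, for fixed constants $C,\kappa>0$:

- (I1) $u^0\to u_0$ in $L^2$, $\operatorname{dist}_{L^2}(u^0,B)^2=o(\ell)$, and $\lambda_a\sum_i|a_i^0|^2\le C$.
- (I2) At least $\kappa N$ initial amplitudes are $\ge\kappa/N$, and at least $\kappa N$ are $\le-\kappa/N$.

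Conditions (2.1), (I1) and (I2) are in force throughout. Estimates hold for small $\ell$, uniformly for $t_n$ in a fixed interval $[0,T]$. Constants may depend on $f$, $T$ and the data, but not on the parameters in (2.1).

**Remark 2.2 (Admissible Initializations).** For nonconstant $u_0\in C^2$, the uniform-grid interpolation of [1] gives $a_i^0=-u_0''(x_i)/N+o(1/N)$. It satisfies (I1) and (I2).

For general data, take $N$ even and $a_i^0=(-1)^i/(N\ell)$, and choose the knots to minimize $\|u^0-g\|$ for a target $g$. We call this the *equal-amplitude fit* to $g$. If $g$ has mean $\bar u_0$ and $|g|_*\le1/\ell$, then

$$
\|u^0-g\|\le\tau .
\tag{2.2}
$$

This is Maurey's sampling argument (see [3]). Write $-g''=(\mu_+-\mu_-)/(2\ell)$ with probability measures $\mu_\pm$, and draw the knots independently from $\mu_+$ or $\mu_-$ according to the sign of $a_i^0$. The resulting spline has expectation $g$ and variance at most $\sum_i|a_i^0|^2=\lambda_a^{-1}$. For $u_0\in B$, the moving average $g$ of $u_0$ over intervals of length $2V\ell$ is such a target, and the fit satisfies (I1) and (I2).

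**Remark 2.3 (Why the Parameter ODE Is Not Enough).** Let $f(u)=u^3-u$, and let $u_0$ equal $1$ on one half of $\mathbb T$ and $-1$ on the other. Replace both jumps by linear ramps of width $8\ell$. With $N/4$ equal-amplitude kernels at each corner, this profile $u^0$ satisfies (I1) and (I2).

The function $f(u^0)$ vanishes at the knots and has zero mean between consecutive knots. So $\partial_xf(u^0)$ is orthogonal to all piecewise affine functions on this mesh, and hence to the tangent space. The ODE of [1] therefore gives $\dot\theta=0$ for all $\lambda_a,\lambda_x>0$. It converges to the stationary square wave, which violates Oleinik's condition. Condition (S3) is what lets the scheme leave such critical points.

## 3. Regularization Analysis

We first show that each step is nearly a projection onto a ball of the curvature seminorm. We then derive the properties of this projection that control shocks.

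### 3.1 Optimality Conditions

The residual $u^{n+1}-z^n$ has zero mean. Following [1], we introduce its periodic second primitive $\mathfrak D_n$, which we normalize by

$$
\mathfrak D_n''=u^{n+1}-z^n,\qquad \max\mathfrak D_n=-\min\mathfrak D_n=:\Lambda_n .
$$

We also put $S_n=\sum_i|a_i^n|$, so that $|u^n|_*\le S_n$.

**Proposition 3.1.** Write $\theta^{n+1}=(a_i,x_i)_i$. There is $c_n\in[-\Lambda_n,\Lambda_n]$ such that, for all $i$,

$$
\lambda_a(a_i-a_i^n)=\mathfrak D_n(x_i)-c_n,
\tag{3.1}
$$

$$
0\le\Lambda_n|a_i|-a_i\mathfrak D_n(x_i)\le a_i^2+\tau^2/N .
\tag{3.2}
$$

Let $\varepsilon_n$ be the sum over $i$ of the middle term in (3.2). Then every $v$ of finite curvature satisfies

$$
\|u^{n+1}-v\|^2\le\|z^n-v\|^2+2\Lambda_n\big(|v|_*-S_{n+1}\big)+2\varepsilon_n .
\tag{3.3}
$$

*Proof.* We have $\langle u^{n+1}-z^n,\varphi(\cdot-\xi)\rangle=\int\mathfrak D_n-\mathfrak D_n(\xi)$. So (S2) gives (3.1), with a Lagrange multiplier $c_n$. Summing over $i$ shows that $c_n$ is the average of the values $\mathfrak D_n(x_i)$.

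Moving knot $i$ to $\xi$ changes $\mathcal J_n$ by at most

$$
-2a_i\big(\mathfrak D_n(\xi)-\mathfrak D_n(x_i)\big)+a_i^2+\lambda_x .
$$

Choose $\xi$ to maximize $a_i\mathfrak D_n$. Then (S3) and $\lambda_x\le\tau^2/N$ give (3.2).

Finally, integration by parts gives

$$
\langle z^n-u^{n+1},v\rangle\le\Lambda_n|v|_*,\qquad
\langle z^n-u^{n+1},u^{n+1}\rangle=\Lambda_nS_{n+1}-\varepsilon_n .
\tag{3.4}
$$

Insert these into $\|u^{n+1}-v\|^2\le\|z^n-v\|^2+2\langle z^n-u^{n+1},v-u^{n+1}\rangle$. ∎

By (3.2), positive kernels sit near global maxima of $\mathfrak D_n$, and negative kernels near global minima. The scheme is thus an approximate time discretization of

$$
\partial_tu+\partial_xf(u)=-\nu(t)\,\partial_x^2\operatorname{sign}(\partial_x^2u),\qquad \nu(t_n)=\Lambda_n/\tau\ge0 .
$$

This equation is only an interpretation. The proofs use Proposition 3.1 directly.

### 3.2 Amplitude Bounds

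Put $L=\max(|m_-|,|m_+|)+1$.

**Proposition 3.2.** Suppose that $t_n\le T$ and $|u^m|\le L$ for all $m<n$. Then $S_m\le C/\ell$ for $m\le n$, and for $m<n$,

$$
\|\partial_xu^m\|^2\le C/\ell,\qquad |S_{m+1}-S_m|\le C\tau\ell^{-3/2},\qquad \varepsilon_m\le C\tau^2 .
\tag{3.5}
$$

Every amplitude with $|a_i^0|\ge\kappa/N$ keeps its sign and at least half its modulus up to step $n$. Moreover,

$$
\sum_{m<n}\Lambda_m\le C\ell .
\tag{3.6}
$$

*Proof.* Let $E_m=\|u^m\|^2+\lambda_a|a^m|^2$, where $|a|$ is the Euclidean norm. By (S2), the pair $(u^{m+1}-\bar u_0,\sqrt{\lambda_a}\,a^{m+1})$ is the orthogonal projection of $(z^m-\bar u_0,\sqrt{\lambda_a}\,a^m)$ onto a linear subspace. Since $\langle u^m,\partial_xf(u^m)\rangle=0$, it follows that

$$
E_{m+1}\le E_m+C\tau^2\|\partial_xu^m\|^2 .
$$

Also,

$$
\|\partial_xu^m\|^2=\sum_ia_i^mu^m(x_i^m)\le LS_m,\qquad S_m\le\sqrt{E_m}/\ell .
$$

Hence $E_m\le C$. This proves the bounds on $S_m$ and $\partial_xu^m$, and gives $\varepsilon_m\le C/\lambda_a+\tau^2\le C\tau^2$. By (S1),

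$$
\|u^{m+1}-z^m\|^2+\lambda_a|a^{m+1}-a^m|^2\le C\tau^2S_m,
\tag{3.7}
$$

which gives the remaining bound in (3.5).

We next show that $\Lambda_m\le C\tau$. If $S_m\le2$, this follows from $\Lambda_m\le\|\mathfrak D_m''\|$ and (3.7). If $S_m>2$, then $S_{m+1}\ge S_m/2$, while (3.4) and (3.7) give $\Lambda_mS_{m+1}\le C\tau\sqrt{S_m}$. By (3.1), each amplitude therefore changes by at most $C\tau/(N\ell^2)=o(1/N)$ in one step.

Let $\pm a_i^0\ge\kappa/N$, and suppose that $\pm a_i^k\ge|a_i^0|/2$ for $k\le m$. Then $\pm a_i^{k+1}\ge\kappa/(4N)$ for these $k$. Dividing (3.2) by $|a_i^{k+1}|$ and using (3.1), we obtain

$$
\lambda_a\big(|a_i^{k+1}|-|a_i^k|\big)\ge\Lambda_k\mp c_k-|a_i^{k+1}|-C\tau^2 .
\tag{3.8}
$$

Here $\Lambda_k\mp c_k\ge0$ and $\lambda_a^{-1}\le\tau^2$. Iterating gives

$$
|a_i^{m+1}|\ge e^{-T\tau}|a_i^0|-C\tau/(N\ell^2)\ge|a_i^0|/2,
$$

which closes the induction.

Now sum (3.8) over $k<n$ and over $\lceil\kappa N\rceil$ indices of each sign. The terms $c_k$ cancel, leaving

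$$
2\kappa N\sum_{k<n}\Lambda_k\le\lambda_aS_n+\frac{C}{\tau\ell}+CN\tau\le CN\ell .\qquad∎
$$

### 3.3 Maximum Principle and Total Variation

Fourth-order regularizations usually create overshoots. This one does not in the limit, because projecting onto $B$ never increases curvature.

**Lemma 3.3.** Let $u$ be a linear spline and $v$ its $L^2$ projection onto $B$. Then $|v|_*\le|u|_*$ and $\langle u-v,\partial_xf(u)\rangle=0$.

*Proof.* The projection is nonexpansive and commutes with translations. Hence $\|v(\cdot+h)-v\|\le\|u(\cdot+h)-u\|$, and $v\in H^1$.

The set $B$ is invariant under composition with $x\mapsto x+\epsilon\phi(x)$, for smooth periodic $\phi$ and small $|\epsilon|$. Differentiating at $\epsilon=0$ gives $(u-v)v'=0$ almost everywhere.

If $v$ is constant, both claims are clear. Otherwise $\{u\ne v\}$ is a union of disjoint arcs $(b,c)$, on each of which $v\equiv u(b)=u(c)$. The integral of $(u-v)f'(u)u'$ over such an arc vanishes, which proves the second claim.

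On the arc, $u'$ takes both a nonnegative and a nonpositive value. Therefore

$$
|u''|([b,c])\ge|u'(b-)|+|u'(c+)| .
$$

So replacing $u$ by the constant $v$ on this arc does not increase the curvature. Flatten the arcs one at a time and use lower semicontinuity. ∎

Let $v^n$ denote the projection of $u^n$ onto $B$. We will repeatedly use the elementary inequality

$$
\|e\|_\infty^3\le C\big(\|e'\|_\infty\|e\|^2+\|e\|^3\big).
\tag{3.9}
$$

**Proposition 3.4.** Uniformly for $t_n\le T$, we have $\|u^n-v^n\|^2=o(\ell)$ and $\|u^n-v^n\|_\infty\to0$. In particular, Proposition 3.2 applies for all $t_n\le T$.

*Proof.* Suppose that $|u^m|\le L$ for $m<n$, and put $d_m=\|u^m-v^m\|$. Lemma 3.3 gives $|v^m|_*\le S_m$ and

$$
\|z^m-v^m\|^2=d_m^2+\tau^2\|\partial_xf(u^m)\|^2 .
$$

Applying (3.3) with $v=v^m$, we find

$$
d_{m+1}^2\le d_m^2+C\tau^2/\ell+C\Lambda_m\tau\ell^{-3/2}.
$$

By (3.6), $d_n^2\le d_0^2+C\tau/\ell=o(\ell)$. The function $u^n-v^n$ is $C/\ell$-Lipschitz, so (3.9) gives $\|u^n-v^n\|_\infty\to0$. Hence $|u^n|\le L$, and the induction continues. ∎

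### 3.4 Entropy Inequalities

Call $\eta\in C^{1,1}(\mathbb R)$ a *one-sided entropy* if $\eta''$ is nonnegative, bounded and monotone. Its entropy flux $\psi$ is defined by $\psi'=\eta'f'$. The main examples are $\pm u$ and $\frac12(u-k)_\pm^2$.

Let $u_\ell(t)=u^n$ and $v_\ell(t)=v^n$ for $t\in[t_n,t_{n+1})$.

**Proposition 3.5.** For every one-sided entropy and every Lipschitz $\zeta\ge0$ with compact support in $\mathbb T\times(0,T)$,

$$
\iint\eta(v_\ell)\,\partial_t\zeta+\psi(v_\ell)\,\partial_x\zeta\ \ge\ -C\ell^{1/2}\|\zeta\|_{W^{1,\infty}} .
\tag{3.10}
$$

The constant depends on $\eta$ only through a bound for $|\eta'(0)|+\|\eta''\|_\infty$.

*Proof.* By mollification we may assume that $\eta$ is smooth. Normalize $\|\zeta\|_{W^{1,\infty}}=1$, and assume first that $|\partial_x^2\zeta|\le C\ell^{-1/2}$. Convexity and Taylor's formula give

$$
\eta(u^{n+1})-\eta(u^n)+\tau\partial_x\psi(u^n)\le\eta'(u^{n+1})\mathfrak D_n''+C\tau^2|\partial_xu^n|^2 .
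\tag{3.11}
$$

Write $u=u^{n+1}$, with parameters $(a_i,x_i)$. Put $\phi=\zeta(\cdot,t_{n+1})$ and $b_i=\phi(x_i)\eta''(u(x_i))\ge0$. Integrating by parts twice and using (3.5),

$$
\int\phi\,\eta'(u)\mathfrak D_n''=\int\mathfrak D_n\,\phi\,\eta'''(u)u'^2-\sum_ia_ib_i\mathfrak D_n(x_i)+O(\Lambda_n\ell^{-1/2}).
$$

The function $\phi\,\eta'''(u)u'^2$ has one sign, because $\eta''$ is monotone. Its integral is $\sum_ia_ib_i-\int\phi'\eta''(u)u'$. Consequently,

$$
\begin{aligned}
\int\phi\,\eta'(u)\mathfrak D_n''
&\le\sum_ib_i\big(\Lambda_n|a_i|-a_i\mathfrak D_n(x_i)\big)+C\Lambda_n\ell^{-1/2}\\
&\le C\tau^2+C\Lambda_n\ell^{-1/2}.
\end{aligned}
$$

Multiply (3.11) by $\phi$, integrate, and sum by parts in $n$. By (3.5) and (3.6), the right-hand side is at most $C\ell^{1/2}+C\tau/\ell$. Replacing $\phi$ by $\zeta(\cdot,t)$ in the flux term costs $C\tau\ell^{-1/2}$. Replacing $u_\ell$ by $v_\ell$ costs $o(\ell^{1/2})$. This proves (3.10) under the extra assumption.

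For general $\zeta$, mollify in $x$ at scale $\ell^{1/2}$. Since $\eta(v_\ell)$ and $\psi(v_\ell)$ have bounded variation in $x$, this changes the left side of (3.10) by $O(\ell^{1/2})$. ∎

## 4. Shock Capturing Mechanism

We use three classical facts.

- **Kruzhkov's theorem** [16]. Exactly one bounded weak solution in $C([0,T];L^1)$ satisfies $\partial_t\eta(u)+\partial_x\psi(u)\le0$ for all convex $\eta$. The solution map is an $L^1$ contraction and preserves $B$.
- **The $BV$ chain rule** [2, Theorem 3.96]. For a bounded $BV$ weak solution and $\eta\in C^1$, it implies that $\partial_t\eta(u)+\partial_x\psi(u)$ is a measure concentrated on the jump set. Its density is a positive multiple of $[\psi]-s[\eta]$, where $[\eta]=\eta(u_+)-\eta(u_-)$.
- **Hamilton–Jacobi equivalence** [15]. If $\mathcal V$ is the Lipschitz viscosity solution of $\partial_t\mathcal V+f(\partial_x\mathcal V)=0$, then $\partial_x\mathcal V$ is a Kruzhkov solution.

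We say that $f$ has *at most one inflection point* if there is $\xi_0\in[m_-,m_+]$ such that $(\xi-\xi_0)f''(\xi)$ does not change sign on $[m_-,m_+]$.

### 4.1 Necessity of the Area Condition

**Theorem 4.1.** Let $f$ be any smooth flux.

1. Every sequence of SPIKE evolutions has a subsequence along which $\max_{t_n\le T}\|u^n-u(t_n)\|\to0$. The limit $u\in C([0,T];L^2)$ is a weak solution of (1.1) with $u(t)\in B$, and almost every jump of $u$ satisfies (1.2).
2. Suppose that (1.2) implies Oleinik's condition for all pairs of states in $[m_-,m_+]$. Then the whole sequence converges to the Kruzhkov solution. This holds whenever $f$ has at most one inflection point.

*Proof.* Summing the definition of $\mathfrak D_m$ gives

$$
u^n=u^0-\partial_x\int_0^{t_n}f(u_\ell)\,dt+\sum_{m<n}\mathfrak D_m'' .
\tag{4.1}
$$

By (3.6), $\|u^n-u^m\|_{H^{-2}}\le C(|t_n-t_m|+\ell)$. The $H^{-2}$ and $L^2$ topologies agree on the compact set $B$. Proposition 3.4 and the Arzelà–Ascoli argument therefore give the convergent subsequence.

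By (3.10), the limit satisfies the entropy inequality for every one-sided entropy. Taking $\eta=\pm u$ shows that it is a weak solution, and hence of bounded variation in $(x,t)$. At a jump, $w(u_\pm)=0$, so

$$
[\psi]-s[\eta]=\int_{u_-}^{u_+}\eta'w'=-\int_{u_-}^{u_+}\eta''W' .
\tag{4.2}
$$

For the two entropies $\frac12(u-k)_\pm^2$, this expression takes the values $-W(k)$ and $W(k)-W(u_+)$. Using all rational $k$ proves (1.2).

If Oleinik's condition holds at almost every jump, then (4.2) is nonpositive for every convex $\eta$. So $u$ is the Kruzhkov solution, and uniqueness gives convergence of the whole sequence.

Finally, suppose that a shock satisfies (1.2) but not Oleinik's condition. The function

$$
\omega(\vartheta)=\frac{d}{d\vartheta}W\big(u_-+\vartheta(u_+-u_-)\big)
$$

vanishes at $0$ and $1$ and is negative at some interior point. At that point $0<W<W(u_+)$, so $\omega$ is positive somewhere on each side of it. By the mean value theorem, $\omega''=(u_+-u_-)^3f''$ then takes the signs $-,+,-$ in this order. This is impossible with at most one inflection point. ∎

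### 4.2 Convergence Rate

For a rate we need a quantitative replacement for the last argument, one that applies to any distribution of states.

**Lemma 4.2.** Let $f$ have at most one inflection point. Let $X$ be a random variable in $[m_-,m_+]$ with mean $k$, and suppose that $\delta:=f(k)-\mathbb Ef(X)>0$. Then one of the entropies $\eta=\frac12(u-k)_\pm^2$ satisfies

$$
Q_\eta:=\operatorname{Cov}\big(X,\psi(X)\big)-\operatorname{Cov}\big(\eta(X),f(X)\big)\le-c\,\delta^3,
$$

where $c>0$ depends only on the Lipschitz constant of $f$ on $[m_-,m_+]$.

*Proof.* Replacing $X$ by $-X$ and $f(u)$ by $f(-u)$ exchanges the two values of $Q_\eta$. We may therefore assume that $f''\le0$ to the left of $\xi_0$ and $f''\ge0$ to its right.

Put $A_-(y)=\mathbb E(y-X)_+$ and $A_+(y)=\mathbb E(X-y)_+$. For states $u_1<u_2$, formula (4.2) and the Green function representation of $w$ give

$$
[u][\psi]-[\eta][f]=\iint\eta''(y)f''(\xi)\,(y\wedge\xi-u_1)_+\,(u_2-y\vee\xi)_+\,dy\,d\xi .
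$$

Averaging over two independent copies of $X$ yields $Q_\eta=\int\eta''H$, where

$$
H(y)=A_+(y)P(y)+A_-(y)\int_y^{m_+}A_+f'',\qquad P(y)=\int_{m_-}^yA_-f'' .
$$

Taylor's formula at $k$ gives

$$
P(k)+\int_k^{m_+}A_+f''=-\delta .
\tag{4.3}
$$

Since $A_-(k)=A_+(k)$, this means that $H(k)=-\delta A_-(k)$.

We claim that $P\le0$ on $[m_-,k]$. This is clear to the left of $\xi_0$. If $k>\xi_0$, then $P$ is nondecreasing on $[\xi_0,k]$, and $P(k)\le-\delta$ by (4.3).

Wherever $A_->0$, the ratio $A_+/A_-$ is nonincreasing. Hence $(H/A_-)'=(A_+/A_-)'P\ge0$ to the left of $k$. Also, $H=0$ wherever $A_-=0$. It follows that $H\le-\delta A_-$ on $[m_-,k]$. For $\eta=\frac12(u-k)_-^2$ we conclude that

$$
Q_\eta\le-\delta\int_{m_-}^kA_-=-\frac\delta2\,\mathbb E(k-X)_+^2\le-\frac\delta2A_-(k)^2 .
$$

It remains to note that $\delta\le2\operatorname{Lip}(f)A_-(k)$. ∎

**Theorem 4.3.** Let $f$ have at most one inflection point, and let $u$ be the Kruzhkov solution. Then

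$$
\max_{t_n\le T}\|u^n-u(t_n)\|_{L^1}\le\|u^0-u_0\|_{L^1}+C\ell^{1/102}.
$$

We have not optimized the exponent.

*Proof.* We use the estimates of Section 3 on $[0,T+2]$. Put $\rho=\ell^{1/3}$ and $\sigma=\rho^{1/17}$. A superscript $\rho$ denotes mollification in $x$ at scale $\rho$. Define

$$
\mathcal U(x,t)=\int_0^x(u^0)^\rho\,dx'-\int_0^tf(u_\ell)^\rho(x,t')\,dt' .
$$

By (4.1) and (3.6), $\partial_x\mathcal U=u_\ell^\rho+O(\ell/\rho^2+\tau/\rho)$. So $\mathcal U$ is uniformly Lipschitz. Writing $\nabla=(\partial_x,\partial_t)$, Proposition 3.4 gives

$$
\big\|\nabla\mathcal U-(v_\ell,-f(v_\ell))\big\|_{L^1(\mathbb T)}\le C\rho\qquad\text{for almost every }t.
\tag{4.4}
$$

Let $\mathcal V$ be the viscosity solution with $\mathcal V(\cdot,0)=\mathcal U(\cdot,0)$. We claim that $|\mathcal U-\mathcal V|\le C\sigma$ for $t\le T$. The substitution $u\mapsto-u$, $f\mapsto-f(-\,\cdot)$ preserves all hypotheses, so it suffices to prove the upper bound.

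*Step 1: doubling of variables* (as in [8]). Maximize

$$
\mathcal U(p)-\mathcal V(p')-\frac{|p-p'|^2}{\sigma}-K\sigma t-K_0(t-T)_+^2
$$

over $p=(x,t)\in\mathbb R\times[0,T+2]$ and $p'\in\mathbb R\times[0,\infty)$. By periodicity, a maximum point $(p_0,p_0')$ exists, and $|p_0-p_0'|\le C_1\sigma$ for some $C_1\ge1$. Let $\bar t$ be the time coordinate of $p_0$. Fix $K_0$ so large that $\bar t\le T+1$. The constants below do not depend on $K$ as long as $K\sigma\le1$.

If $\bar t\le2C_1\sigma$, the maximum is at most $C\sigma$, and the claim follows. We show that the other case is impossible when $K$ is large.

In that case, the supersolution property of $\mathcal V$ at $p_0'$ applies to the vector $2(p_0-p_0')/\sigma$. Hence the function

$$
\phi(p)=\frac{|p-p_0'|^2+|p-p_0|^2}{\sigma}+K\sigma t+K_0(t-T)_+^2
$$

satisfies

$$
\partial_t\phi(p_0)+f\big(\partial_x\phi(p_0)\big)\ge K\sigma .
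\tag{4.5}
$$

*Step 2: averaging over a level set.* Put

$$
\zeta=\big(\mathcal U-\phi-(\mathcal U-\phi)(p_0)+\sigma^7\big)_+,\qquad \Omega=\{\zeta>0\}.
$$

By maximality, $\Omega$ lies in the disc of radius $\sigma^4$ about $p_0$. On this disc $\nabla\phi=\nabla\phi(p_0)+O(\sigma^3)$. So $\zeta$ is uniformly Lipschitz, which gives $|\Omega|\ge c\sigma^{14}$ and $\rho/|\Omega|\le C\sigma^3$.

Let $\mathbb E$ denote the average over $\Omega$, and put $X=v_\ell$ and $k=\mathbb EX$. Since $\mathbb E\nabla\zeta=0$, estimate (4.4) gives

$$
\nabla\phi(p_0)=\big(k,-\mathbb Ef(X)\big)+O(\sigma^3),
$$

$$
\mathbb E\big|\nabla\zeta-\big(X-k,\ \mathbb Ef(X)-f(X)\big)\big|\le C\sigma^3 .
$$

The first relation and (4.5) imply that $f(k)-\mathbb Ef(X)\ge K\sigma/2$. The second relation and (3.10) imply that $Q_\eta\ge-C\sigma^3$ for both entropies of Lemma 4.2. For large $K$ this contradicts the lemma, and the claim is proved.

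*Step 3: return to $L^1$.* Let $\tilde u$ be the Kruzhkov solution with datum $v^0$. By $L^1$ contraction, it stays within $C\rho$ of $\partial_x\mathcal V$. The claim and (4.4) then show that $v^n-\tilde u(t_n)$ has integral $O(\sigma)$ over every interval of length at most one. Its total variation is at most $2V$. Comparing it with its moving average at scale $\sigma^{1/2}$ gives

$$
\|v^n-\tilde u(t_n)\|_{L^1}\le C\sigma^{1/2}=C\ell^{1/102}.
$$

Proposition 3.4 and $L^1$ contraction finish the proof. ∎

### 4.3 Sufficiency of the Strict Area Condition

We now show that the method keeps a shock satisfying the strict area condition, whether or not Oleinik's condition holds.

A *one-shock solution* is a periodic weak solution $u^*$ on $[0,T]$ of the form

$$
u^*(x,t)=U(x,t)\qquad\text{for }\gamma(t)<x<\gamma(t)+1 .
$$

Here $\gamma$ is smooth, and $U$ is a smooth solution of the conservation law on a neighborhood of the closure of this region in $\mathbb R\times[0,T]$. The shock states are $u_-=U(\gamma+1,t)$ and $u_+=U(\gamma,t)$, and we assume that they are distinct.

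**Theorem 4.4.** Let $u^*$ be a one-shock solution that satisfies the strict area condition on $[0,T]$. Form $g$ from $u_0=u^*(\cdot,0)$ by replacing the jump with a linear ramp on $[\gamma(0),\gamma(0)+2|u_--u_+|\ell]$. Then every SPIKE evolution started from the equal-amplitude fit to $g$ satisfies

$$
\max_{t_n\le T}\|u^n-u^*(t_n)\|_{L^1}=o(\ell^{1/2}).
$$

The proof compares $u^n$ with a ramp that uses all the available curvature $S_n$. The area function $W$ then measures the cost of placing kernels away from the two corners of that ramp.

By the symmetry used in Theorem 4.3, we may assume that $u_->u_+$. Fix a small $r>0$ such that

$$
J(y,t):=U(y+1,t)-U(y,t)\ge c>0\qquad\text{for }|y-\gamma(t)|\le r .
$$

Define

$$
\beta(t)=U_x(\gamma+1,t)-U_x(\gamma,t)+\int_\gamma^{\gamma+1}|U_{xx}|\,dx,\qquad
h=\frac{2J(y,t)}{S-\beta(t)} .
$$

Let $R(y,S,t)$ be the continuous periodic function that equals $U(\cdot,t)$ on $O=[y+h,y+1]$ and is affine on $I=[y,y+h]$. Denote its slope on $I$ by $-M$.

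For $S\asymp1/\ell$ we have $h\asymp\ell$ and $M=J/h-U_x(y,t)+O(\ell)$. Adding the two slope jumps and the curvature on $O$ gives

$$
M=S/2+O(1),\qquad |R|_*=S+O\big(\ell+|y-\gamma(t)|\big).
\tag{4.6}
$$

Finally, put

$$
\mathcal E_n=\min_{|y-\gamma(t_n)|\le r}\|u^n-R(y,S_n,t_n)\|^2 .
$$

**Proposition 4.5.** Consider a SPIKE evolution with $a_i^0=(-1)^i/(N\ell)$ and the same mean as $u^*$. Suppose that $\mathcal E_{n_0}=o(\ell)$ for some index $n_0$, which may depend on $\ell$. Then, uniformly for $t_{n_0}\le t_n\le T$,

$$
\mathcal E_n=o(\ell),\qquad \|u^n-u^*(t_n)\|_{L^1}=o(\ell^{1/2}).
$$

*Proof.* Proposition 3.2 gives $1/(2\ell)\le S_n\le C/\ell$. Suppose that $\mathcal E_n\le\epsilon\ell$, for a small constant $\epsilon$ to be fixed below. Let $y$ and $R$ attain the minimum, and put $e=u^n-R$. By (3.9), $\|e\|_\infty\le C\epsilon^{1/3}$.

Since $\int R=\bar u_0+\int_{\gamma(t_n)}^yJ+O(\ell)$, we have

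$$
|y-\gamma(t_n)|\le C(\|e\|+\ell)\le C\ell^{1/2}.
\tag{4.7}
$$

So the minimum is interior. Also $\partial_yR=0$ on $O$ and $\partial_yR=M+O(1)$ on $I$. Minimality therefore gives

$$
\Big|\int_Ie\Big|\le C\ell\int_I|e| .
\tag{4.8}
$$

In the rest of the proof, $s$, $w$ and $W$ refer to the states $k_-=R(y)$ and $k_+=R(y+h)$. These are uniformly close to the true shock states. By the strict area condition and compactness,

$$
W(k)\ge c(k-k_-)^2,\qquad W(k_+)-W(k)\ge c(k-k_+)^2\qquad(k_+\le k\le k_-).
\tag{4.9}
$$

*Step 1: one time step.* Let $\hat R=R(y+\tau s,S_{n+1},t_{n+1})$, with ramp $\hat I$ of width $\hat h$. Since $\beta$ is Lipschitz, (3.5) gives $|\hat h/h-1|\le C\tau\ell^{-1/2}$. Consequently,

$$
\hat R-R+\tau\partial_xf(R)=
\begin{cases}
\tau\,\partial_xw(R)+O(\tau\ell^{-1/2})&\text{on }I\cap\hat I,\\
O(\tau^2)&\text{outside }I\cup\hat I,\\
O(\tau/\ell)&\text{on the rest, which has length }O(\tau).
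\end{cases}
$$

In particular, $\|\hat R-R\|^2\le C\tau^2/\ell$. We also have the relative entropy identity

$$
\big\langle e,\partial_x\big(f(u^n)-f(R)\big)\big\rangle=\int R'\,\big(f(u^n)-f(R)-f'(R)e\big),
\tag{4.10}
$$

whose right side is at most $C\|e\|^2+C\ell^{-1}\int_Ie^2$ in modulus.

Apply (3.3) with $v=\hat R$, use (4.6) and (4.7), and expand the square. Since $w(R)$ vanishes at both ends of $I$, we may integrate by parts there. The result is

$$
\mathcal E_{n+1}\le(1+C\tau)\mathcal E_n+\tau Y+C\tau^2/\ell+C\Lambda_n\ell^{1/2},
\tag{4.11}
$$

where

$$
Y=2\int_Iw(R)e'+\frac C\ell\big(\|e\|_{L^\infty(I)}+\ell^{1/2}\big)\int_I|e| .
$$

*Step 2: the dissipative term.* Fix $\delta>0$. On $I$ define

$$
\chi=1-2W(R)/W(k_+).
$$

By (4.9), $|\chi|\le1$, with $\chi(y)=1$ and $\chi(y+h)=-1$.

Extend $\chi$ to $O$ so that it equals $-1$ near the left end and $1$ near the right end, and satisfies

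$$
|\chi|\le1,\qquad |\chi''|\le C_\delta,\qquad \int_O\big(|U_{xx}|+\chi U_{xx}\big)\le\delta .
$$

To obtain it, modify $-U_{xx}/(U_{xx}^2+\delta^2/4)^{1/2}$ on two end intervals of length $c\delta$.

Put

$$
\Gamma=\sum_i\big(|a_i^n|-a_i^n\chi(x_i^n)\big)\ge0 .
$$

Then $\int_{\mathbb T}\chi'\,\partial_xu^n=S_n-\Gamma$, whereas $\int_{\mathbb T}\chi'R'\ge|R|_*-\delta$. Using (4.6) and (4.7), we get

$$
\int_I\chi'e'=\int_{\mathbb T}\chi'e'+\int_O\chi''e\le-\Gamma+\delta+C_\delta\ell^{1/2}.
$$

On $I$ we have $w(R)=W(k_+)\chi'/(2M)$, and $W(k_+)/M\asymp\ell$. Hence

$$
2\int_Iw(R)e'\le\ell\big(-c\Gamma+C\delta+C_\delta\ell^{1/2}\big).
\tag{4.12}
$$

*Step 3: $\Gamma$ controls the error in the ramp.* Let $d(x)=\operatorname{dist}(x,\partial I)$. Define a continuous function $\tilde\chi$ by $\tilde\chi=\chi$ on $O$ and $\tilde\chi'=-8d/h^2$ on $I$. This is consistent because $\int_I8d/h^2=2$.

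By (4.9), $0\le1\pm\tilde\chi\le C(1\pm\chi)$. So the quantity $\tilde\Gamma$, defined like $\Gamma$ but with $\tilde\chi$, is at most $C\Gamma$. The identity $\int_{\mathbb T}\tilde\chi'\,\partial_xu^n=S_n-\tilde\Gamma$ can be rewritten as

$$
\frac8{h^2}\int_Id\,\Big(\partial_xu^n+\frac{S_n}2\Big)=\tilde\Gamma-\int_O\chi''u^n\le C\Gamma+C_\delta .
$$

The integrand on the left is nonnegative, and $e'=\partial_xu^n+S_n/2+O(1)$ on $I$. Thus, for some constant $K_\delta$,

$$
\int_Id\,|e'|\le C\ell^2(\Gamma+K_\delta).
$$

The weighted Poincaré inequality $\int_I|e|\le|\int_Ie|+2\int_Id\,|e'|$ and (4.8) now give

$$
\int_I|e|\le C\ell^2(\Gamma+K_\delta).
\tag{4.13}
$$

*Step 4: conclusion.* Suppose first that $\Gamma\ge K_\delta$. Then the second term of $Y$ is at most $C(\epsilon^{1/3}+\ell^{1/2})\ell\,\Gamma$. It is absorbed by (4.12) once $\epsilon$ is small, and this choice of $\epsilon$ does not depend on $\delta$.

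Suppose instead that $\Gamma<K_\delta$. Since $e$ is bounded and $C/\ell$-Lipschitz, (4.13) gives

$$
\|e\|_{L^\infty(I)}^2\le C\ell^{-1}\int_I|e|\le C_\delta\ell .
$$

In both cases $Y\le\ell(C\delta+C_\delta\ell^{1/2})$.

Insert this bound into (4.11) and sum, using (3.6) and $\tau=o(\ell^2)$. Gronwall's inequality yields $\mathcal E_{n+1}\le(C\delta+o(1))\ell$, provided that $\mathcal E_m\le\epsilon\ell$ for $n_0\le m\le n$. For small $\delta$ this closes the induction. As $\delta$ is arbitrary, $\mathcal E_n=o(\ell)$. The $L^1$ estimate follows from the first inequality in (4.7). ∎

*Proof of Theorem 4.4.* The target $g$ has curvature $1/\ell+O(1)$ and mean $\bar u_0+O(\ell)$. Multiplying it by $1-C\ell$ and correcting its mean gives a function to which (2.2) applies. Hence $\|u^0-g\|=O(\ell)$, and (I1) and (I2) hold. The ramps of $g$ and $R(\gamma(0),1/\ell,0)$ differ in width by $O(\ell^2)$, so $\mathcal E_0=O(\ell^2)$. Proposition 4.5 applies with $n_0=0$. ∎

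**Corollary 4.6.** Suppose that some pair $(u_-,u_+)$ satisfies the strict area condition but violates Oleinik's condition. Then there are data for which the method converges to a weak solution other than the Kruzhkov solution.

*Proof.* Take $U(\cdot,0)$ smooth, equal to $u_+$ for $x\le1/4$ and to $u_-$ for $x\ge3/4$. For small $T$, the classical solution $U$ and the curve $\gamma(t)=st$ define a one-shock solution with these states. Apply Theorem 4.4. ∎

Theorem 4.1(2) and Corollary 4.6 together decide for which fluxes the method always selects the Kruzhkov solution. They leave open only the borderline case, in which shocks violating Oleinik's condition can satisfy (1.2) but never strictly.

## 5. Examples

### 5.1 Burgers' and Buckley–Leverett Equations

The Burgers flux is convex. The Buckley–Leverett flux $u^2/(u^2+(1-u)^2)$ has exactly one inflection point in $[0,1]$. Theorem 4.3 therefore applies to Burgers' equation with any $BV$ datum, and to the Buckley–Leverett equation with any $BV$ datum taking values in $[0,1]$. This includes both scalar initial-value problems in Section 5 of the first version of [1], with the initialization used there. The theorem also covers every cubic flux.

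### 5.2 A Flux with Two Inflection Points

Let $f(u)=u^4-u^2$ and $(u_-,u_+)=(j,-j)$, so that $s=0$. For $j=1$ we have $w(k)=k^2(k^2-1)$, and the strict area condition holds. This condition is open, so it persists for $j$ slightly below $1$. For those $j$,

$$
w(0)=j^2(1-j^2)>0,
$$

and Oleinik's condition fails. Corollary 4.6 applies, so Theorem 4.3 cannot be extended to two inflection points.

### 5.3 Failure from Continuous Data

In Corollary 4.6 the wrong shock is present at the initial time. It can also arise during the evolution.

**Theorem 5.1.** Let $f(u)=u^2/2+b(u)$, where $b$ is smooth, is supported in $[-\frac1{10},\frac1{10}]$, and satisfies $0\le b\le b(0)=1$. There are a Lipschitz datum $u_0$ and a time $T$ with the following property. If $\tau=o(\ell^3)$, then the SPIKE evolutions started from the equal-amplitude fit to $u_0$ converge on $[0,T]$ to a weak solution that is not the Kruzhkov solution.

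*Proof. Step 1: a path of shocks.* Fix $A>1+4\|b'\|_\infty$. Move $(u_-,u_+)$ from $(-1,-A)$ to $(A,-A)$, and then along the pairs $(j,-j)$ to $(1,-1)$. We check the strict area condition along this path.

On the first segment, $w(k)=(k-u_-)(k-u_+)f[u_+,k,u_-]$. The second divided difference in this formula is at least $\frac12-2\|b'\|_\infty/(A-1)>0$. So $w<0$ between the states, with simple zeros at both ends.

On the second segment, $s=0$, $f'(\pm j)=\pm j$ and $w(k)=(k^2-j^2)/2+b(k)$. We have

$$
\int_{1/10}^1\frac{1-k^2}2\,dk>\frac15\ge\int b .
$$

Hence both $\int_k^jw$ and $\int_{-j}^kw$ are negative for $|k|<j$, as required.

At the final pair $(1,-1)$ we have $w(0)=\frac12>0$, so Oleinik's condition fails there.

*Step 2: a solution that follows the path.* Parametrize the path smoothly by $p_\pm(\vartheta)$, constant for $\vartheta\le0$ and for $\vartheta\ge1$. Put $u_\pm(t)=p_\pm(\epsilon\log t)$ and $\gamma(t)=\int_0^ts$.

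From each shock point $(\gamma(t),t)$, carry the values $u_\pm(t)$ backward along the characteristics

$$
x=\gamma(t)-(t-t')f'(u_\pm(t)),\qquad 0\le t'\le t .
$$

The derivative of this position with respect to $t$ is $s-f'(u_\pm)+O(\epsilon)$. For small $\epsilon$ it has a fixed sign and is bounded away from zero. So the characteristics fill each side of the shock without crossing, and they continue slightly beyond it.

This defines a solution on the line. For $0\le t\le2e^{1/\epsilon}$, it equals $1$ far to the left and $-1$ far to the right. Shrink $x$ and $t$ by a common small factor, and let $T$ be the image of $2e^{1/\epsilon}$. Close the solution on the torus with a fixed smooth transition from $-1$ to $1$, which stays smooth up to this small time $T$.

We obtain a one-shock solution $u^*$ that satisfies the strict area condition throughout and violates Oleinik's condition for $t\ge T/2$.

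Choose $t_*>0$ inside the initial time interval on which the states are $(-1,-A)$. The two characteristics that reach the shock at time $t_*$ bound a triangle. In it, replace $u^*$ by the compression wave

$$
\frac{\gamma(t_*)-x}{t_*-t}.
$$

This is a solution because $f(u)=u^2/2$ on $[-A,-1]$. The resulting weak solution $\tilde u$ has a Lipschitz datum $u_0$ and equals $u^*$ for $t\ge t_*$. For $t<t_*$,

$$
|\tilde u(t)|_*=\frac2{t_*-t}+\beta(t).
$$

*Step 3: shock formation.* We have $1/(2\ell)\le S_n\le C/\ell$. Let $n_0$ be the largest index such that $t_{n_0}<t_*$ and $|\tilde u(t_n)|_*\le S_n$ for all $n\le n_0$. Then $t_*-t_{n_0}\ge c\ell$, so both sides of this inequality change by $o(1)$ in the next step. Hence

$$
S_{n_0}=|\tilde u(t_{n_0})|_*+o(1).
$$

It follows that $\tilde u(t_{n_0})$ is uniformly within $O(\ell)$ of $R(y,S_{n_0},t_{n_0})$, where $y$ is the left end of the compression wave.

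Put $e^n=u^n-\tilde u(t_n)$. By (2.2), $\|e^0\|\le\tau$. For $n<n_0$, the explicit form of $\tilde u$ gives

$$
\big\|\tilde u(t_{n+1})-\tilde u(t_n)+\tau\partial_xf(\tilde u(t_n))\big\|_{L^1}+\big\|\tilde u(t_{n+1})-\tilde u(t_n)\big\|^2\le C\tau^2/\ell .
$$

As long as $\|e^n\|_\infty\le\frac12$, the values of $u^n$ in the compression wave lie where $f''=1$. So (3.3) with $v=\tilde u(t_{n+1})$, and (4.10) with $\tilde u(t_n)$ in place of $R$, yield

$$
\|e^{n+1}\|^2\le\Big(1+\frac{\tau}{t_*-t_n}+C\tau\Big)\|e^n\|^2+C\tau^2/\ell .
$$

The product of the growth factors is at most $C/\ell$. Therefore $\|e^n\|^2\le C\tau/\ell^2=o(\ell)$, and (3.9) shows that the condition $\|e^n\|_\infty\le\frac12$ persists up to $n_0$.

Thus $\mathcal E_{n_0}=o(\ell)$, and Proposition 4.5 gives convergence to $\tilde u$ on the rest of $[0,T]$. ∎

## 6. Conclusions

In the regime (2.1), time-discrete SPIKE captures weak solutions because its regularization acts as a curvature viscosity. This viscosity dissipates every convex entropy whose second derivative is monotone. The resulting admissibility criterion is the area condition: it is necessary for every limiting shock, and its strict form is sufficient for one-shock solutions.

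For fluxes with at most one inflection point, the area condition coincides with Oleinik's, and the method converges to the Kruzhkov solution. For general fluxes, vanishing Tikhonov regularization and vanishing viscosity select different solutions.

The scaling (2.1) is polynomial, but it asks for many more kernels than the experiments in [1] use. The smallest sufficient number of kernels, the optimal convergence rate, and the corresponding selection principle for systems remain open.
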